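\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\dia}{\diamond}
\newcommand{\sh}{\sharp}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle_n}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Splitting the Noise: A Short Proof of the Excess Risk Bound for Doubly Wild Refitting}
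\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the main theorem of \citet{hu2025doubly}, which bounds the fixed-design excess risk of an empirical risk minimizer by means of two refits on perturbed responses. The signs used in the perturbation cut the noise into two independent parts. A predictor chosen to correlate with one part is nearly orthogonal to the other, so the only concentration inequality needed is the scalar Chernoff bound. The proof improves the constants and works for every sign vector. It holds simultaneously over all radii. At a deterministic radius it also removes the factor $\sqrt{\log n}$. We correct one misprinted normalization in the original statement and make explicit the first-order identity on which its Scheme~I relies. Counterexamples show that both are necessary.
\end{abstract}

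\section{Introduction}
Many training procedures can be rerun on new responses even though little is known about the class of predictors they search. For such procedures, a risk bound in terms of VC dimension or covering numbers is hard to evaluate, and a hold-out set costs data. Wild refitting \citep{wainwright2025wild} offers another route. One attaches random signs to the residuals, trains again, and measures how well the procedure fits this artificial noise.

\citet{hu2025doubly} extend the method to smooth, strongly convex losses and asymmetric sub-Gaussian noise by refitting twice, with opposite signs. Their main theorem, the first theorem of their Section~5.1, bounds the excess risk in terms of the two refits. Its probabilistic part is a chain of five lemmas. The chain uses an independent copy of the noise, Rademacher symmetrization, two auxiliary empirical processes, and six applications of a concentration inequality for Lipschitz functions. These applications are delicate. One of the processes is indexed by a ball whose center depends on the noise. Moreover, independent sub-Gaussian coordinates do not in general give dimension-free concentration, even for convex Lipschitz functions \citep{huang2023}. This suggests a question.

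\begin{center}
\emph{Can the two refits be compared with the true noise directly,\\ without concentrating any supremum around its mean?}
\end{center}

We show that they can. Write the noise as $X+Y$, where $X$ holds the coordinates with sign $+1$ and $Y$ holds the rest. Up to pilot error, the two refits see $X-Y$ and $Y-X$. Let $h(v)$ be the largest correlation of $v$ with a localized class of predictors. The maximizer for $X$ is independent of $Y$, so it scores almost as well against $X-Y$ as against $X$. The same holds with the roles exchanged. Hence
\[
h(X+Y)\le h(X)+h(Y)\le h(X-Y)+h(Y-X)+\text{two scalar deviations}.
\]
At a deterministic radius, this comparison and one more scalar deviation for misspecification replace the five lemmas. A short union bound extends the comparison to radii chosen from the data.

\section{Related Works}
Two lines of research bear on this paper: wild refitting, and complexity estimates obtained by comparing two samples.

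\citet{wainwright2025wild} introduced wild refitting for least squares and analyzed it under symmetric noise, using concentration for Lipschitz functions of the signs. He also remarked that an independent copy of the noise handles asymmetry at the cost of a factor of two. \citet{hu2025bregman} treat Bregman losses with symmetric noise. \citet{hu2026interleaved} refit on subsamples, for the squared loss with bounded noise. We know of no proof of the theorem considered here other than the original one. Our two deterministic steps, Proposition~\ref{prop:risk} and Lemma~\ref{lem:refit}, follow \citet{hu2025doubly} and are proved again in full. The doubling of the radius goes back to \citet{wainwright2025wild}.

Freezing a maximizer on one sample and testing it on an independent sample is the device behind the classical symmetrization lemma of \citet{vapnik1971}. Flipping the labels on a fixed half of the data gives the maximal discrepancy penalty of \citet{bartlett2002}, who analyze it with the bounded differences inequality. The nesting of rescaled balls in a convex class is standard in localization \citep{bartlett2005}. Our contribution is to apply the first device to the partition that the wild signs already define, and to make the resulting comparison uniform in the radius.

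\paragraph{Paper Structure:}
Sections~\ref{sec:model} and~\ref{sec:algorithm} describe the model and the procedure. Section~\ref{sec:guarantees} states two lemmas and the theorem. The complete proof occupies Appendices~\ref{app:tools}--\ref{app:guarantees}. Appendix~\ref{app:examples} contains the two counterexamples, which the proof does not use.

\paragraph{Notations:}
We identify a predictor $f$ with the vector $(f(x_1),\dots,f(x_n))$. For $u,v\in\RR^n$, put $\ip{u}{v}=\frac1n\sum_i u_iv_i$ and $\|u\|_n^2=\ip{u}{u}$, and let $uv$ be the coordinatewise product. The indicator vector of $S\subset[n]=\{1,\dots,n\}$ is $\mathbf 1_S$. The derivative of $\ell$ in its first argument is $\ell_1'$.

\section{Model: Fixed-Design ERM with a Convex Loss}\label{sec:model}
The dataset $\cD=\{(x_i,y_i)\}_{i=1}^n$ has fixed covariates and independent real responses. Define the empirical and population risks of a predictor $f$ by
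\[
L(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i),\qquad
R(f)=\frac1n\sum_{i=1}^n\int\ell(f(x_i),y)\,\PP(dy\mid x_i).
\]
Let $f^*$ minimize $R$ over all predictors. Given a class $\cF$, let $f^\dagger$ minimize $R$ over $\cF$, and let $\hat f$ minimize $L$ over $\cF$. As in the original paper, the minimizers are taken to exist. Both $f^*$ and $f^\dagger$ are deterministic.

\begin{assumption}\label{ass:loss}
Each $\ell(\cdot,y)$ is $\alpha$-strongly convex and $\beta$-smooth, with $0<\alpha\le\beta$. Thus, for all $z,z',y$,
\[
\frac\alpha2(z'-z)^2\le \ell(z',y)-\ell(z,y)-\ell_1'(z,y)(z'-z)\le\frac\beta2(z'-z)^2.
\]
\end{assumption}

\begin{assumption}\label{ass:noise}
The noise variables $w_i=\ell_1'(f^*(x_i),y_i)$ are $\sigma^2$ sub-Gaussian, that is, $\EE e^{\lambda w_i}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\RR$.
\end{assumption}

The excess risk and the empirical excess risk are
\[
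\cE_{fix}(\hat f)=R(\hat f)-R(f^*),\qquad \bar\cE_{\cD}(\hat f)=L(\hat f)-L(f^*).
\]
The next proposition, proved in Appendix~\ref{app:model}, relates them through the correlation of $\hat f$ with the noise.

\begin{proposition}\label{prop:risk}
Under Assumptions~\ref{ass:loss} and~\ref{ass:noise},
\[
\frac\alpha\beta\,\cE_{fix}(\hat f)\le\bar\cE_{\cD}(\hat f)+\ip{-w}{\hat f-f^*}.
\]
\end{proposition}

The corresponding inequality in \citet{hu2025doubly} is printed with $w$ in place of $-w$. The sign does not affect the statement of the main theorem.

\section{The Doubly Wild Refitting Procedure}\label{sec:algorithm}
The procedure takes a pilot predictor $\tilde f$, which may depend on the data, and a sign vector $\eps\in\{-1,1\}^n$. Hu and Simchi-Levi draw Rademacher signs. We allow any $\eps$ that is deterministic or independent of the data.

\paragraph{Perturbing the Responses:}
Put $\tilde g_i=\ell_1'(\tilde f(x_i),y_i)$. For scales $\rho_1,\rho_2>0$, choose responses $y_i^\dia$ and $y_i^\sh$ that solve
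\begin{equation}\label{eq:wild}
\ell_1'(\hat f(x_i),y_i^\dia)=c_i-2\rho_1\eps_i\tilde g_i,\qquad
\ell_1'(\hat f(x_i),y_i^\sh)=c_i+2\rho_2\eps_i\tilde g_i.
\end{equation}
Here $c_i=\ell_1'(\hat f(x_i),y_i)$ in Scheme~I, and $c_i=0$ in Scheme~II. The original paper also assumes that $y\mapsto-\ell_1'(z,y)$ is continuous, monotone and coercive, so solutions exist by the intermediate value theorem. Any solutions will serve.

\paragraph{Refitting Twice:}
Let $L^\dia$ and $L^\sh$ be the empirical risks with responses $y^\dia$ and $y^\sh$. The wild predictors $f^\dia_{\rho_1}$ and $f^\sh_{\rho_2}$ are their minimizers over $\cF$.

\medskip
The only property of $c$ that we use is
\begin{equation}\label{eq:orth}
\ip{c}{f-\hat f}=0\qquad\text{for all }f\in\cF.
\end{equation}

\begin{remark}\label{rem:scheme}
In Scheme~II, identity~\eqref{eq:orth} holds for every class. In Scheme~I, it is the first-order identity that \citet[Section~3]{hu2025doubly} state for their ``convex Banach function class.'' It holds when $\cF$ is a Banach space of functions, and indeed for any affine class: differentiate $s\mapsto L(\hat f+s(f-\hat f))$ at its minimizer $s=0$. If that phrase is read as allowing arbitrary convex subsets of a Banach space, our theorem still covers Scheme~II. For Scheme~I the original bound is then false (Example~\ref{ex:scheme}).
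\end{remark}

\section{Statistical Guarantees}\label{sec:guarantees}
Write $\cB_r(g)=\{f\in\cF:\|f-g\|_n\le r\}$ and $\hat r_n=\|\hat f-f^\dagger\|_n$. Call a triple $(r,\rho_1,\rho_2)$ \emph{admissible} if
\[
r\ge\hat r_n\qquad\text{and}\qquad\|f^\dia_{\rho_1}-\hat f\|_n=\|f^\sh_{\rho_2}-\hat f\|_n=2r.
\]
The \emph{wild optimisms} are
\begin{equation}\label{eq:opt}
\begin{aligned}
\Opt^\dia&=\frac{\beta}{4\rho_1}\|f^\dia_{\rho_1}-\hat f\|_n^2+\frac{L^\dia(\hat f)-L^\dia(f^\dia_{\rho_1})}{2\rho_1},\\
\Opt^\sh&=\frac{\beta}{4\rho_2}\|f^\sh_{\rho_2}-\hat f\|_n^2+\frac{L^\sh(\hat f)-L^\sh(f^\sh_{\rho_2})}{2\rho_2},
\end{aligned}
\end{equation}
and the \emph{pilot errors} are
\[
B_n^\dia=\sup_{f\in\cB_{2r}(\hat f)}\ip{\eps(w-\tilde g)}{f-\hat f},\qquad
B_n^\sh=\sup_{f\in\cB_{2r}(\hat f)}\ip{\eps(w-\tilde g)}{\hat f-f}.
\]

\begin{remark}\label{rem:norm}
The original paper prints $\beta/(4\rho_jn)$ in front of the squared norms in~\eqref{eq:opt}, although $\|\cdot\|_n^2$ already contains the factor $1/n$. The smoothness inequality used there yields the coefficient $\beta/(4\rho_j)$. With the extra $1/n$ the theorem is false (Example~\ref{ex:norm}).
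\end{remark}

\subsection{Comparing the Noise with the Refits}
The analysis uses one family of deterministic functions,
\[
h_r(v)=\sup_{f\in\cB_r(f^\dagger)}\ip{v}{f-f^\dagger},\qquad v\in\RR^n,\quad r\ge0.
\]
The first lemma says that the two refits control the width of $\cB_r(f^\dagger)$ in the direction $\eps w$.

\begin{lemma}[Refitting]\label{lem:refit}
Under Assumption~\ref{ass:loss} and~\eqref{eq:orth}, every admissible triple satisfies
\[
h_r(\eps w)+h_r(-\eps w)\le\Opt^\dia+\Opt^\sh+B_n^\dia+B_n^\sh.
\]
\end{lemma}

The second says that subtracting independent noise is unlikely to decrease $h_r$ by much.

\begin{lemma}[Splitting]\label{lem:split}
Let Assumption~\ref{ass:noise} hold. Fix $t>0$ and $S\subset[n]$, and put $X=-w\mathbf 1_S$ and $Y=-w\mathbf 1_{S^c}$. In each of the following cases, with probability at least $1-e^{-t^2}$,
\begin{equation}\label{eq:split}
h_r(X)\le h_r(X-Y)+\frac{\kappa\sigma r}{\sqrt n}.
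\end{equation}
\begin{enumerate}
\item[(i)] The radius $r\ge0$ is deterministic, and $\kappa=\sqrt2\,t$.
\item[(ii)] The class $\cF$ is convex, the inequality is asserted for all $r\ge0$ simultaneously, and $\kappa=1+\sqrt{2t^2+\log n}$.
\end{enumerate}
\end{lemma}

\subsection{Bounding the Excess Risk}
Since $\hat r_n$ is random, the condition $r\ge\hat r_n$ may refer to a radius fixed in advance or to one chosen from the data. We cover both.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:loss} and~\ref{ass:noise} and identity~\eqref{eq:orth} hold, and fix $t>0$. In each of the following cases, with probability at least $1-3e^{-t^2}$,
\begin{equation}\label{eq:main}
\cE_{fix}(\hat f)\le\frac\beta\alpha\Bigl(\bar\cE_{\cD}(\hat f)+\Opt^\dia+\Opt^\sh+B_n^\dia+B_n^\sh\Bigr)
+\frac{\beta\sigma}{\alpha\sqrt n}\Bigl(2\kappa r+\sqrt2\,t\,\|f^\dagger-f^*\|_n\Bigr).
\end{equation}
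\begin{enumerate}
\item[(i)] The bound is asserted for all admissible triples with a given deterministic radius $r$, and $\kappa=\sqrt2\,t$.
\item[(ii)] The class $\cF$ is convex, the bound is asserted for all admissible triples simultaneously, and $\kappa=1+\sqrt{2t^2+\log n}$.
\end{enumerate}
\end{theorem}

Enlarging the constants gives the original bound.

\begin{corollary}[Main theorem of \citealp{hu2025doubly}]\label{cor:original}
Under the hypotheses of Theorem~\ref{thm:main}, with $\cF$ convex and with probability at least $1-6e^{-t^2}$, every admissible triple satisfies
\begin{align*}
\cE_{fix}(\hat f)\le{}&\frac\beta\alpha\bar\cE_{\cD}(\hat f)+\frac\beta\alpha\bigl(\Opt^\dia+\Opt^\sh+B_n^\dia+B_n^\sh\bigr)\\
&+\Bigl[(3\sqrt{\log n}+9)r+\|f^\dagger-f^*\|_n\Bigr]\frac{2\sqrt2\,\beta\sigma t}{\alpha\sqrt n}.
\end{align*}
\end{corollary}

All four statements of this section are proved in Appendix~\ref{app:guarantees}.

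\section{Discussion}
The proof shows that the wild signs are needed only to partition the sample, and that each refit accounts for one side of the partition. The split occurs only in the analysis, and all three fits use all $n$ observations. The choice of signs affects the size of the bound, but not its validity. At a deterministic radius, Scheme~II needs no convexity of $\cF$, so Theorem~\ref{thm:main}(i) applies to exact minimization over an arbitrary class.

As in the original theorem, the bound involves the unobserved pilot errors and requires $r\ge\hat r_n$. \citet{hu2025doubly} address these quantities in separate results, which we neither use nor reprove. We do not know whether the term $\log n$ in case~(ii) can be removed.

\appendix
\section{Mathematical Tools}\label{app:tools}
Expanding Assumption~\ref{ass:noise} at $\lambda=0$ gives $\EE w_i=0$ and $\EE w_i^2\le\sigma^2$. In particular, $\EE\|w\|_n\le\sigma$. For deterministic $u\in\RR^n$, independence gives $\EE e^{\lambda\ip{w}{u}}\le e^{\lambda^2\sigma^2\|u\|_n^2/(2n)}$. Markov's inequality, optimized over $\lambda$, then yields the Chernoff bound
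\begin{equation}\label{eq:chernoff}
\PP\Bigl(\ip{w}{u}>\sqrt2\,s\,\frac{\sigma\|u\|_n}{\sqrt n}\Bigr)\le e^{-s^2},\qquad s>0.
\end{equation}

\section{Proofs for Section~\ref{sec:model}}\label{app:model}
\begin{proof}[Proof of Proposition~\ref{prop:risk}]
Apply Assumption~\ref{ass:loss} with $z=f^*(x_i)$ and $z'=\hat f(x_i)$. Integrate the upper bound against $\PP(dy\mid x_i)$, where the linear term vanishes because $\EE w_i=0$. Evaluate the lower bound at $y=y_i$. Averaging over $i$ gives
\[
\cE_{fix}(\hat f)\le\frac\beta2\|\hat f-f^*\|_n^2,\qquad
\frac\alpha2\|\hat f-f^*\|_n^2\le\bar\cE_{\cD}(\hat f)-\ip{w}{\hat f-f^*}.
\]
The claim follows by combining the two.
\end{proof}

\section{Proofs for Section~\ref{sec:guarantees}}\label{app:guarantees}
\begin{proof}[Proof of Lemma~\ref{lem:refit}]
Let $f,g\in\cB_r(f^\dagger)$. Since $r\ge\hat r_n$, both lie in $\cB_{2r}(\hat f)$. By optimality of the refit, smoothness, \eqref{eq:wild} and~\eqref{eq:orth},
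\[
L^\dia(f^\dia_{\rho_1})\le L^\dia(f)\le L^\dia(\hat f)-2\rho_1\ip{\eps\tilde g}{f-\hat f}+\frac\beta2(2r)^2.
\]
As $2r=\|f^\dia_{\rho_1}-\hat f\|_n$, this says that $\ip{\eps\tilde g}{f-\hat f}\le\Opt^\dia$. Hence
\[
\ip{\eps w}{f-\hat f}\le\Opt^\dia+B_n^\dia.
\]
The same argument for the other refit gives $\ip{\eps w}{\hat f-g}\le\Opt^\sh+B_n^\sh$. The two left sides add up to $\ip{\eps w}{f-g}$, whose supremum over $f$ and $g$ is $h_r(\eps w)+h_r(-\eps w)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Put $\eta=\sigma/\sqrt n$. We may assume $\sigma>0$ and consider only $r>0$, since otherwise both sides of~\eqref{eq:split} vanish. Let $C_r$ be the closure in $\RR^n$ of $\{(f-f^\dagger)/r:f\in\cB_r(f^\dagger)\}$. It is a compact subset of the unit ball of $\|\cdot\|_n$, it contains $0$, and $h_r(v)/r=\max_{u\in C_r}\ip{v}{u}$. Therefore
\begin{equation}\label{eq:test}
\ip{X}{u}\le\frac{h_r(X-Y)}{r}+\ip{Y}{u}\qquad\text{for all }u\in C_r.
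\end{equation}
The vectors $X$ and $Y$ are independent. We condition on $X$, so that \eqref{eq:chernoff} applies to $\ip{Y}{u}=\ip{w}{-u\mathbf 1_{S^c}}$ for any $u$ chosen from $X$ alone.\footnote{No measurable selection is needed. Each $h_r$ is continuous, so in both cases the pairs $(X,Y)$ for which the conclusion fails form an open set. We bound the probability of each section of this set and apply Fubini's theorem.}

\smallskip
(i) Choose $u\in C_r$ with $\ip{X}{u}=h_r(X)/r$. With probability at least $1-e^{-t^2}$ we have $\ip{Y}{u}\le\sqrt2\,t\eta$, and then \eqref{eq:test} gives~\eqref{eq:split}.

\smallskip
(ii) We use one test vector for each level of correlation with $X$. Since $\cF$ is convex and contains $f^\dagger$, we have $C_{r'}\subset C_r$ whenever $r'\ge r$. So for each integer $k\ge1$, the compact sets
\[
\{u\in C_r:\ip{X}{u}\ge k\eta\},\qquad r>0,
\]
are nested. If any of them is nonempty, compactness provides a point $u_k$ common to all the nonempty ones. By Cauchy--Schwarz, this happens only for $k\le\|X\|_n/\eta$.

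Apply \eqref{eq:chernoff} with $s^2=t^2+\frac12\log n$, so that $\sqrt2\,s=\kappa-1$. The conditional probability that some $u_k$ has $\ip{Y}{u_k}>(\kappa-1)\eta$ is at most
\[
\frac{\|X\|_n}{\eta}\cdot\frac{e^{-t^2}}{\sqrt n}=\frac{\|X\|_n}{\sigma}\,e^{-t^2}.
\]
Its expectation is at most $e^{-t^2}$. Suppose that this event does not occur, and set $u_0=0$. Given $r>0$, take $k=\lfloor h_r(X)/(r\eta)\rfloor$. Then $u_k$ is defined, lies in $C_r$, and satisfies $\ip{X}{u_k}\ge k\eta$. By~\eqref{eq:test},
\[
\frac{h_r(X)}r\le\eta+\ip{X}{u_k}\le\frac{h_r(X-Y)}r+\kappa\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $\eps$ and let $S=\{i:\eps_i=1\}$. With $X$ and $Y$ as in Lemma~\ref{lem:split}, we have $X+Y=-w$ and $X-Y=-\eps w$. Apply the relevant case of that lemma to $S$ and to $S^c$. With probability at least $1-2e^{-t^2}$, each admissible triple under consideration satisfies
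\begin{align*}
\ip{-w}{\hat f-f^\dagger}
&\le h_r(X)+h_r(Y)&&\text{since }\hat f\in\cB_r(f^\dagger)\\
&\le h_r(-\eps w)+h_r(\eps w)+2\kappa\sigma r/\sqrt n&&\text{by Lemma~\ref{lem:split}}\\
&\le\Opt^\dia+\Opt^\sh+B_n^\dia+B_n^\sh+2\kappa\sigma r/\sqrt n&&\text{by Lemma~\ref{lem:refit}.}
\end{align*}
By~\eqref{eq:chernoff}, with probability at least $1-e^{-t^2}$,
\[
\ip{-w}{f^\dagger-f^*}\le\sqrt2\,t\sigma\|f^\dagger-f^*\|_n/\sqrt n.
\]
Adding the two bounds and applying Proposition~\ref{prop:risk} gives~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
For $t\le1$ there is nothing to prove, because $6e^{-t^2}>1$. For $t>1$, use Theorem~\ref{thm:main}(ii) and the bound $\kappa\le1+\sqrt2\,t+\sqrt{\log n}\le\sqrt2\,t\,(\sqrt{\log n}+2)$.
\end{proof}

\section{Counterexamples for Remarks~\ref{rem:scheme} and~\ref{rem:norm}}\label{app:examples}
In both examples the covariates are distinct, the signs are Rademacher, and the loss meets all the conditions of \citet{hu2025doubly}. In both, $f^*=f^\dagger=0$ and $w=-y$. We take $\tilde f=0$, so the pilot errors vanish. Fix $t=2$ and let $n\to\infty$ with $r$ fixed. The deviation term in Corollary~\ref{cor:original} then tends to zero, while $\cE_{fix}(\hat f)\ge0$. To refute the bound, it therefore suffices to show that $\bar\cE_{\cD}(\hat f)+\Opt^\dia+\Opt^\sh$ lies below a negative constant with probability tending to one.

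\begin{example}[Scheme~I without~\eqref{eq:orth}]\label{ex:scheme}
Let $\ell(z,y)=(z-y)^2/2$ and $\cF=[0,\delta]^n$, with $\delta=10^{-3}$. Let $y_i=15$ with probability $1/16$, and $y_i=-1$ otherwise. This noise is centered and bounded, hence sub-Gaussian. Training clips each response to $[0,\delta]$, so $\hat f(x_i)=\delta\,\mathbf 1\{y_i=15\}$. In probability,
\[
\hat r_n\to\delta/4,\qquad\bar\cE_{\cD}(\hat f)\to\delta^2/32-15\delta/16.
\]
Take $r=\delta/3$. Scheme~I gives $y_i^\dia=(1-2\rho_1\eps_i)y_i$, so the refit agrees with $\hat f$ wherever $\eps_i=-1$. At $2\rho_1=1-\delta$ it agrees with $\hat f$ everywhere. At $2\rho_1=1+\delta$, each coordinate with $\eps_i=1$ moves by $\delta$, and the distance from $\hat f$ tends to $\delta/\sqrt2>2r$. By continuity, with probability tending to one, some $\rho_1$ with $|1-2\rho_1|\le\delta$ gives distance exactly $2r$.

For that scale, $|\hat f(x_i)-y_i^\dia|\le16\delta$ wherever $\eps_i=1$. Hence
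\[
\Opt^\dia\le\frac{2r^2+128\delta^2}{1-\delta}\le130\delta^2.
\]
The same argument applies to the other refit. Finally, $260\delta^2+\delta^2/32-15\delta/16<0$.
\end{example}

\begin{example}[The extra factor $1/n$]\label{ex:norm}
Let $\cF=\RR^n$, let $y_i$ be uniform on $\{-1,1\}$, and let $\ell(z,y)=\phi(z-y)$ with
\[
\phi(u)=u^2/2+32\,(|u|-7/4)_+^2.
\]
Then $\alpha=1$, $\beta=65$ and $\sigma=1$. Also $\phi(1)=1/2$, $\phi'(1)=1$, $\phi(2)=4$ and $\phi'(2)=18$. Every fit interpolates its responses. Thus $\hat f=y$, $\hat r_n=1$ and $\bar\cE_{\cD}(\hat f)=-1/2$, and the two schemes coincide.

For $\rho_1=\rho_2=9$, each wild response lies at distance $2$ from $\hat f(x_i)$, so $(1,9,9)$ is admissible. With the extra factor $1/n$, each wild optimism would equal $65/(9n)+2/9$. The sum in question would then tend to $-1/2+4/9<0$.
\end{example}

\end{document}
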